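# On the Order of the Steps in Compositions of Forward-Backward Mappings and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iteration built from two forward-backward mappings and a relaxed strict pseudocontraction applies five averaged mappings in a fixed order. It is asked whether the same composite mapping can be obtained, with new operators, from steps of other sizes or in another order. Give a $\theta$-averaged mapping the weight $\theta/(1-\theta)$. In real Hilbert spaces of dimension at least four, a composition with any prescribed list of weights is constructed which has a factorization of no greater total weight only when the new list arises by adding up neighboring entries. Hence a class of compositions determines its ordered list of weights. In infinite-dimensional spaces, all inclusions into two-step classes whose second weight is at most one are determined. These include the classes of forward-backward mappings.

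## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space, and single-valued mappings are defined on all of $H$. A mapping $A$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad \forall x,y\in H.$$
A mapping $S$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if $I-S$ is $\frac{1-\kappa}{2}$-inverse strongly monotone. We write $F(S)$ for its fixed point set and put $S_\delta=\delta I+(1-\delta)S$. The resolvent of a maximal monotone operator $M$ is $J^M_r=(I+rM)^{-1}$.

For $a>0$, define the quadratic form
$$Q_a(x,y)=\|x\|^2-\|y\|^2-\frac1a\|x-y\|^2 .\tag{1.1}$$
It will also be used for real numbers $x,y$. Its bilinear form is denoted by $Q_a(x,y;x',y')$. We say that $T$ has *weight* $a$, and write $T\in\mathcal N(a)$, if $Q_a(x-y,Tx-Ty)\ge0$ for all $x,y\in H$. Since
$$a(1+a)Q_a(x,y)=a^2\|x\|^2-\|(1+a)y-x\|^2,\tag{1.2}$$
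this means that $T$ is $\frac{a}{1+a}$-averaged. Note that $I\in\mathcal N(a)\subset\mathcal N(a')$ if $a\le a'$.

For a finite list $\mathbf a=(a_1,\dots,a_n)$ of positive numbers, put
$$|\mathbf a|=a_1+\dots+a_n,\qquad \mathcal N(\mathbf a)=\{T_n\cdots T_1:\ T_j\in\mathcal N(a_j)\}.$$
Thus the weights are listed in the order in which the steps are applied. A *merging* of $\mathbf a$ is a list obtained by cutting $\mathbf a$ into consecutive blocks and replacing each block by its sum.

Let $A$ and $B$ be $\alpha$- and $\beta$-inverse strongly monotone, let $M$ and $W$ be maximal monotone, and let $S$ be a $\kappa$-strict pseudocontraction. With constant parameters $r\in(0,2\alpha)$, $s\in(0,2\beta)$ and $\delta\in(\kappa,1)$, the process studied in [1] reads
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nGx_n,\qquad G=S_\delta J_r^M(I-rA)J_s^W(I-sB).\tag{1.3}$$
It is shown there that, for suitable controls, $x_n\to P_{\mathcal F}u$ whenever
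$$\mathcal F=F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\ne\emptyset .$$

By Minty's theorem, the resolvents $J_r^M$ are exactly the members of $\mathcal N(1)$; see [2]. Expanding (1.1) shows that the mappings $I-rA$, $I-sB$ and $S_\delta$ are exactly those of weights
$$a_A=\frac r{2\alpha-r},\qquad a_B=\frac s{2\beta-s},\qquad a_S=\frac{1-\delta}{\delta-\kappa}.\tag{1.4}$$
So the mappings $G$ form the class $\mathcal N(a_B,1,a_A,1,a_S)$.

The limit of (1.3) does not depend on which inclusion is treated first. *Does the class of mappings $G$ depend on it? More generally, when is $\mathcal N(\mathbf a)\subset\mathcal N(\mathbf b)$?*

In 2002, Ogura and Yamada [3] found the basic inclusion for two factors. For more factors, see Cegielski [4] and Combettes and Yamada [5, Proposition 2.5].

**Theorem OY.** *For every list $\mathbf a$, $\mathcal N(\mathbf a)\subset\mathcal N(|\mathbf a|)$. Hence $\mathcal N(\mathbf a)\subset\mathcal N(\mathbf b)$ for every merging $\mathbf b$ of $\mathbf a$.*

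The *scaled relative graph* of a class, introduced by Ryu, Hannah and Yin [6], records as complex numbers the length ratios and the angles between $Tx-Ty$ and $x-y$. They observed that, for classes such as these, it is unaffected by the order of composition. In 2020, Huang, Ryu and Yin [7] proved the following.

**Theorem HRY.** *Let $\dim H\ge2$. The scaled relative graph of $\mathcal N(a_1,a_2)$ is the pointwise product of the disks $\{z\in\mathbb C:|(1+a_j)z-1|\le a_j\}$, $j=1,2$. The weight $a_1+a_2$ in Theorem OY cannot be lowered.*

These results, like the composition rules of Giselsson and Moursi [8], examine two points at a time. Such tests cannot distinguish $\mathcal N(a_1,a_2)$ from $\mathcal N(a_2,a_1)$.

In this paper, we show that the classes nevertheless retain the whole order. If $\dim H\ge4$, merging gives the only inclusions that do not increase the total weight, and a single mapping rules out all the others (Theorem 2.1). This extends the tightness in Theorem HRY to lists of any length on both sides. If $\dim H=\infty$, we also determine all inclusions $\mathcal N(\mathbf a)\subset\mathcal N(b,c)$ with $c\le1$, whatever the total weights (Theorem 2.3).

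Two ideas are borrowed. The linear relation behind Step 3 of Theorem 2.1 is of the kind found by Bolker and Roth [9] for bipartite frameworks. In Theorem 2.3, inequalities are averaged over a product space in the manner of Enflo [10], using the Efron–Stein decomposition [11].

Three elementary lemmas will be used.

**Lemma 1.1** (see [12]). *Let $\{x_w\}$ and $\{y_w\}$ be families in $H$ with $Q_a(x_w-x_{w'},y_w-y_{w'})\ge0$ for all $w,w'$. Then some $T\in\mathcal N(a)$ satisfies $Tx_w=y_w$ for all $w$.*

Indeed, by (1.2), $x_w\mapsto((1+a)y_w-x_w)/a$ is well defined and nonexpansive. The Kirszbraun–Valentine theorem extends it to a nonexpansive mapping of $H$.

**Lemma 1.2** (compare [3, 5]). *For $a,b>0$ and $x,y,z\in H$,*
$$Q_{a+b}(x,z)=Q_a(x,y)+Q_b(y,z)+\frac{a+b}{ab}\Big\|y-\frac{bx+az}{a+b}\Big\|^2 .\tag{1.5}$$

This follows by expansion. For $p,q\ge0$, put
$$p\oplus q=\max\Big\{p,\ q,\ \frac{p+q}{1+pq}\Big\}.$$
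The third entry exceeds both of the others exactly when $0<p,q<1$.

**Lemma 1.3.** *If $0<p,q<1$, then $\mathcal N(p\oplus q)\subset\mathcal N(p,q)$.*

*Proof.* Put $h=p\oplus q$, $\lambda=p(1+q)/(p+q)\in(0,1)$ and $y=x+\lambda(z-x)$. We have $Q_a(x,x-d)=2\langle x,d\rangle-(1+1/a)\|d\|^2$ and
$$1+\frac1h=\lambda\Big(1+\frac1p\Big)=2\lambda+(1-\lambda)\Big(1+\frac1q\Big).$$
Hence $Q_p(x,y)=\lambda Q_h(x,z)$ and $Q_q(y,z)=(1-\lambda)Q_h(x,z)$. For $T\in\mathcal N(h)$, the mapping $T_1=I+\lambda(T-I)$ therefore has weight $p$. Lemma 1.1 gives $T_2\in\mathcal N(q)$ with $T_2T_1=T$. ∎

## 2. Main Results

**Theorem 2.1.** *Let $H$ be a real Hilbert space with $\dim H\ge4$, and let $\mathbf a=(a_1,\dots,a_n)$ be a list of positive numbers. There exist $T_j\in\mathcal N(a_j)$ with $T_j0=0$ such that $T=T_n\cdots T_1$ has the following property. For every list $\mathbf b$ with $|\mathbf b|\le|\mathbf a|$,*
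$$T\in\mathcal N(\mathbf b)\iff \mathbf b\text{ is a merging of }\mathbf a .$$

*Proof.* Put $\sigma=|\mathbf a|$, $t_0=0$, $t_j=a_1+\dots+a_j$ and $P=\{t_0,\dots,t_n\}$. There are five steps.

In the first three, $\tau\in(0,\sigma)\setminus P$ is fixed, $\varepsilon>0$ is small, and $\eta=\varepsilon^{7/4}$. Thus $\varepsilon^2=o(\eta)$ and $\eta^2=o(\varepsilon^3)$. The constants in $O(\cdot)$ depend only on $\mathbf a$ and $\tau$.

**Step 1.** *Construct six moving points.*

Take orthonormal vectors $e_1,\dots,e_4$, and put
$$f_1=e_1,\quad f_2=e_2,\quad f_3=\frac{e_1+e_2}{\sqrt2},\qquad g_1=e_2,\quad g_2=e_1,\quad g_3=e_3 .$$
For $t\in P$, let $\rho(t)=\big(1-\varepsilon^2t-\varepsilon^2(t-\tau-1)^2\big)^{1/2}$, and define
$$\begin{aligned}
X_0(t)&=0,\\
X_i(t)&=\rho(t)f_i+\varepsilon(t-\tau-1)g_i,\qquad i=1,2,3,\\
X_\pm(t)&=\pm e_4+\frac{\varepsilon^2}{t-\tau}\,e_3 .
\end{aligned}\tag{2.1}$$
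The last line makes sense because $\tau\notin P$.

Call the pairs of labels $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ *loose*, and the other twelve pairs *tight*. For a pair $\{w,w'\}$, put $d(t)=X_w(t)-X_{w'}(t)$. Let $t<t'$ be any two elements of $P$, and put $c=t'-t$. We claim that
$$Q_c(d(t),d(t'))=O(\varepsilon^4)\quad\text{for tight pairs},\tag{2.2}$$
$$Q_c(d(t),d(t'))\ge\sqrt2\,c\,\varepsilon-O(\varepsilon^2)\quad\text{for loose pairs}.\tag{2.3}$$

Since $f_i\perp g_i$, we have
$$\|X_i(t)\|^2=1-\varepsilon^2t,\qquad \|X_i(t)-X_i(t')\|^2=\varepsilon^2c^2+O(\varepsilon^4).$$
This gives (2.2) for $\{0,i\}$. For $\{0,\pm\}$ and $\{+,-\}$ it is immediate.

For $\{i,\pm\}$, it now suffices to show that the mixed term $Q_c(X_i(t),X_i(t');X_\pm(t),X_\pm(t'))$ vanishes. For $i=1,2$, this follows from orthogonality. For $i=3$, the term equals
$$\varepsilon^3\Big(\frac{t-\tau-1}{t-\tau}-\frac{t'-\tau-1}{t'-\tau}+\frac1{t-\tau}-\frac1{t'-\tau}\Big)=0 .$$

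For a loose pair $\{i,i'\}$,
$$Q_c(d(t),d(t'))=-2c\varepsilon\langle f_i-f_{i'},g_i-g_{i'}\rangle+O(\varepsilon^2).$$
The inner product is $-2$ or $-1/\sqrt2$, which proves (2.3).

**Step 2.** *Make all the forms positive.*

Put $\widetilde X_w(t)=(1-\eta^2t)X_w(t)$ and $\widetilde d(t)=(1-\eta^2t)d(t)$. For each pair, $d(t)=d^*+O(\varepsilon)$ with a fixed vector $d^*\ne0$. Therefore
$$Q_c(\widetilde d(t),\widetilde d(t'))=Q_c(d(t),d(t'))+2c\eta^2\|d^*\|^2+O(\varepsilon\eta^2).$$
By (2.2) and (2.3), for small $\varepsilon$,
$$Q_{a_j}(\widetilde d(t_{j-1}),\widetilde d(t_j))>0\quad\text{for all pairs and all }j,\tag{2.4}$$
$$Q_\sigma(\widetilde d(0),\widetilde d(\sigma))=O(\eta^2)\quad\text{for tight pairs}.\tag{2.5}$$

**Step 3.** *Put $x_w=\widetilde X_w(0)$ and $z_w=\widetilde X_w(\sigma)$. Show that, for small $\varepsilon$, there are no $\tau'\in(\tau-\varepsilon,\tau+\varepsilon)$ and $y_w\in H$ such that, for all pairs,*
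$$Q_{\tau'}(x_w-x_{w'},y_w-y_{w'})\ge0,\qquad Q_{\sigma-\tau'}(y_w-y_{w'},z_w-z_{w'})\ge0 .\tag{2.6}$$

Suppose that they exist. After a translation, $y_0=0$. Apply (1.5) to a tight pair, with weights $\tau'$ and $\sigma-\tau'$. The three terms on the right are nonnegative, so each is $O(\eta^2)$ by (2.5). Thus
$$Q_{\tau'}(x_w-x_{w'},y_w-y_{w'})=O(\eta^2)\quad\text{for tight pairs}.\tag{2.7}$$
The pairs $\{0,w\}$ also give $y_w=x_w+\frac{\tau'}\sigma(z_w-x_w)+O(\eta)$. For $i=1,2,3$, it follows that
$$\begin{aligned}
x_i&=f_i-\varepsilon(\tau+1)g_i+O(\eta),\\
y_i&=f_i-\varepsilon g_i+O(\eta),\\
(x_i-y_i)/\tau'&=-\varepsilon g_i+O(\eta).
\end{aligned}\tag{2.8}$$
Moreover,
$$\bar x:=x_++x_-=-\frac{2\varepsilon^2}{\tau}e_3,\qquad \bar y:=y_++y_-=O(\eta).$$

The pairs $\{0,i\}$, $\{0,\pm\}$ and $\{i,\pm\}$ are tight. Polarizing (2.7), we get $Q_{\tau'}(x_i,y_i;x_\pm,y_\pm)=O(\eta^2)$. Adding the two signs gives $Q_{\tau'}(x_i,y_i;\bar x,\bar y)=O(\eta^2)$. On the other hand, by (2.8),
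$$\begin{aligned}
Q_{\tau'}(x_i,y_i;\bar x,\bar y)&=\langle x_i,\bar x\rangle-\langle y_i,\bar y\rangle-\frac1{\tau'}\langle x_i-y_i,\bar x-\bar y\rangle\\
&=\langle f_i-\varepsilon\tau g_i,\bar x\rangle-\langle f_i,\bar y\rangle+O(\eta^2).
\end{aligned}$$
Hence
$$\langle f_1,\bar y\rangle=O(\eta^2),\qquad\langle f_2,\bar y\rangle=O(\eta^2),\qquad\langle f_3,\bar y\rangle=2\varepsilon^3+O(\eta^2).$$
Since $f_3=(f_1+f_2)/\sqrt2$ and $\eta^2=o(\varepsilon^3)$, this is impossible for small $\varepsilon$.

**Step 4.** *Construct $T$ such that*
$$T\notin\mathcal N(\tau',\sigma-\tau'),\quad\forall\tau'\in(0,\sigma)\setminus P.\tag{2.9}$$

For each $\tau\in(0,\sigma)\setminus P$, fix $\varepsilon(\tau)$ so small that (2.4) and Step 3 hold and all the points $\widetilde X_w(t)$ have norm at most $2$. Countably many of the intervals $(\tau-\varepsilon(\tau),\tau+\varepsilon(\tau))$ cover $(0,\sigma)\setminus P$. Denote the corresponding configurations by $\widetilde X^k$, $k=0,1,\dots$.

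Choose $\theta\in(0,1)$ so close to $1$ that $Q_{a_j}(1,\theta)>0$ for every $j$. For $L>0$, put
$$Z_{k,w}(j)=\widetilde X^k_w(t_j)+kL\theta^je_1,\qquad j=0,\dots,n .$$
Consider $Q_{a_j}$ on the differences of two such points at the stages $j-1$ and $j$. If the points have the same index $k$, it is positive by (2.4). If they have indices $k\ne k'$, put $m=|k-k'|L\ge L$. The form is then at least
$$m^2\theta^{2j-2}Q_{a_j}(1,\theta)-C(m+1),$$
where $C$ depends only on $\mathbf a$. This is positive once $L$ is large.

By Lemma 1.1, there are $T_j\in\mathcal N(a_j)$ with $T_jZ_{k,w}(j-1)=Z_{k,w}(j)$ for all $k,w$. Taking $k=0$ and $w=0$ gives $T_j0=0$.

Suppose that $T=T_n\cdots T_1$ equals $T''T'$, where $T'\in\mathcal N(\tau')$, $T''\in\mathcal N(\sigma-\tau')$ and $\tau'\notin P$. Choose $k$ such that the $k$th interval contains $\tau'$. The points $y_w=T'Z_{k,w}(0)$ then satisfy (2.6) for $\widetilde X^k$, contrary to Step 3. This proves (2.9).

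**Step 5.** *Show that $T$ has the stated property.*

If $\mathbf b$ is a merging of $\mathbf a$, then $T\in\mathcal N(\mathbf b)$ by Theorem OY.

Conversely, let $T\in\mathcal N(\mathbf b)$ with $|\mathbf b|\le\sigma$. If $|\mathbf b|<\sigma$, choose $\tau'\in(|\mathbf b|,\sigma)\setminus P$. Then $T\in\mathcal N(\tau')\subset\mathcal N(\tau',\sigma-\tau')$, contrary to (2.9). Thus $|\mathbf b|=\sigma$.

For each proper partial sum $\tau'$ of $\mathbf b$, Theorem OY gives $T\in\mathcal N(\tau',\sigma-\tau')$, so $\tau'\in P$. Hence $\mathbf b$ is a merging of $\mathbf a$. ∎

**Corollary 2.2.** *Let $\dim H\ge4$.*

(a) *If $|\mathbf b|\le|\mathbf a|$, then $\mathcal N(\mathbf a)\subset\mathcal N(\mathbf b)$ if and only if $\mathbf b$ is a merging of $\mathbf a$.*

(b) *For arbitrary lists, $\mathcal N(\mathbf a)=\mathcal N(\mathbf b)$ if and only if $\mathbf a=\mathbf b$. That is, the classes $\mathcal N(a)$, $a>0$, freely generate a semigroup under composition.*

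*Proof.* Part (a) follows from Theorems OY and 2.1. For (b), suppose that the classes agree and that $|\mathbf b|\le|\mathbf a|$. By (a), $\mathbf b$ is a merging of $\mathbf a$, so the totals are equal. By (a) again, $\mathbf a$ is a merging of $\mathbf b$. Thus $\mathbf a=\mathbf b$. ∎

We now allow the total weight to grow. Lemma 1.3 then supplies new inclusions. For the following targets, it supplies all that is needed besides merging and enlarging weights.

**Theorem 2.3.** *Let $H$ be an infinite-dimensional real Hilbert space, $\mathbf a=(a_1,\dots,a_n)$ a list of positive numbers, $b>0$ and $0<c\le1$. Then $\mathcal N(\mathbf a)\subset\mathcal N(b,c)$ if and only if there is an index $i$ such that*
$$p:=b-\sum_{j<i}a_j\ge0,\qquad q:=c-\sum_{j>i}a_j\ge0,\qquad a_i\le p\oplus q .\tag{2.10}$$

*Proof.* There are four steps.

**Step 1.** *Show that (2.10) is sufficient.*

If $a_i\le p$, merge the factors up to the $i$th into one block, and the rest into another. If $a_i\le q$, put the $i$th factor into the second block instead. An empty block is the identity.

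In the remaining case, $0<p,q<1$. Split the $i$th factor by Lemma 1.3, and merge on each side of the split.

**Step 2.** *Construct two embeddings of a finite set.*

Let $1\le l\le k$ and $N\ge3$ be integers. Put $\mu=k/l$, and give $\Omega=\{1,\dots,N\}^k$ the uniform probability. Let $v_1,\dots,v_N$ be the vertices of a regular simplex of unit vectors. Their sum is zero, and their mutual inner products are $-1/(N-1)$. Define
$$\xi(\omega)=\binom kl^{-1/2}\bigoplus_{\substack{E\subset\{1,\dots,k\}\\|E|=l}}\ \bigotimes_{m\in E}v_{\omega_m},\qquad \zeta(\omega)=\bigotimes_{m=1}^kv_{\omega_m}.$$
Regard these unit vectors as lying in two orthogonal finite-dimensional subspaces of $H$.

Suppose that $\omega$ and $\omega'$ differ exactly on a nonempty set $D$ of coordinates. Let $\pi_D\in[l/k,1]$ be the proportion of $l$-element sets that meet $D$. Since inner products of tensors multiply,
$$\lambda_D:=\frac{\|\zeta(\omega)-\zeta(\omega')\|^2}{\|\xi(\omega)-\xi(\omega')\|^2}\longrightarrow\frac1{\pi_D}\in[1,\mu]\qquad(N\to\infty).\tag{2.11}$$
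For fixed $k$ and $l$, the ratio depends only on $|D|$ and $N$. The convergence is therefore uniform over all pairs.

Now let $\omega,\omega'$ be independent. Let $\omega^{(m)}$ be $\omega$ with its $m$th coordinate replaced by $\omega'_m$. For $f,g:\Omega\to H$, define the positive semidefinite forms
$$\begin{aligned}
\mathcal E_1(f,g)&=\tfrac12\,\mathbb E\langle f(\omega)-f(\omega'),g(\omega)-g(\omega')\rangle,\\
\mathcal E_2(f,g)&=\frac1{2l}\sum_{m=1}^k\mathbb E\langle f(\omega)-f(\omega^{(m)}),g(\omega)-g(\omega^{(m)})\rangle .
\end{aligned}$$
Write $\mathbb E_m$ for the average over the $m$th coordinate. Then
$$\mathcal E_1(f,g)=\mathbb E\langle f-\mathbb Ef,g\rangle,\qquad \mathcal E_2(f,g)=\frac1l\sum_m\mathbb E\langle f-\mathbb E_mf,g\rangle.$$
The operator $\mathbb E_m$ annihilates the tensors containing $v_{\omega_m}$ and fixes the others. Hence, for every $g$,
$$\mathcal E_1(\xi,g)=\mathcal E_2(\xi,g)=\mathbb E\langle\xi,g\rangle,\qquad \mathcal E_1(\zeta,g)=\frac1\mu\mathcal E_2(\zeta,g)=\mathbb E\langle\zeta,g\rangle .\tag{2.12}$$

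**Step 3.** *Assume that $\mathcal N(\mathbf a)\subset\mathcal N(b,c)$. Let $\mu\ge1$ and $x_0,\dots,x_n\in\mathbb R$. Put $d_j=Q_{a_j}(x_{j-1},x_j)$ and $m_j=\min\{d_j,\mu d_j\}$. Show that*
$$\sum_{j=1}^nm_j\le\max_{y\in\mathbb R}\big(Q_b(x_0,y)+\mu Q_c(y,x_n)\big).\tag{2.13}$$

Since $c\le1$, the function being maximized is a strictly concave quadratic. Both sides are continuous in $\mu$, so we may assume that $\mu=k/l$.

Fix $\eta>0$. For large $L$, put
$$t_j=\Big(L-\sum_{i\le j}(\eta-m_i)\Big)^{1/2},\qquad X_j=t_j\xi+x_j\zeta,\qquad j=0,\dots,n .$$
As $L\to\infty$, we have $t_j-t_{j-1}\to0$, and so $Q_{a_j}(t_{j-1},t_j)\to\eta-m_j$.

Let $\Delta$ denote the difference of values at two distinct points of $\Omega$. Then
$$Q_{a_j}(\Delta X_{j-1},\Delta X_j)=\|\Delta\xi\|^2\big(Q_{a_j}(t_{j-1},t_j)+\lambda_Dd_j\big).$$
Since $\lambda d_j\ge m_j$ for $\lambda\in[1,\mu]$, (2.11) shows that all these numbers are positive for large $L$ and $N$. By Lemma 1.1, some $T\in\mathcal N(\mathbf a)$ maps $X_0(\omega)$ to $X_n(\omega)$ for every $\omega$. The assumed inclusion gives $Y:\Omega\to H$ with
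$$Q_b(\Delta X_0,\Delta Y)\ge0,\qquad Q_c(\Delta Y,\Delta X_n)\ge0\tag{2.14}$$
for all pairs.

Write $Y=t\xi+y\zeta+R$, where $t,y\in\mathbb R$ and $\mathbb E\langle\xi,R\rangle=\mathbb E\langle\zeta,R\rangle=0$. Average the first inequality of (2.14) with the weights defining $\mathcal E_1$, and the second with those defining $\mathcal E_2$. By (2.12),
$$\begin{aligned}
0&\le Q_b(t_0,t)+Q_b(x_0,y)-\Big(\frac1b+1\Big)\mathcal E_1(R,R),\\
0&\le Q_c(t,t_n)+\mu Q_c(y,x_n)-\Big(\frac1c-1\Big)\mathcal E_2(R,R).
\end{aligned}$$
The terms containing $R$ may be dropped because $c\le1$. Also,
$$Q_b(t_0,t)+Q_c(t,t_n)\le t_0^2-t_n^2=n\eta-\sum_jm_j .$$
Adding the two inequalities and letting $\eta\to0$ proves (2.13).

**Step 4.** *Show that (2.10) is necessary.*

Assume the inclusion. Let $i$ be the least index for which $q\ge0$, and note that $q\le1$. If $q\ge a_i$, then $i=1$ by minimality, and (2.10) holds.

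So let $q<a_i$. Corollary 2.2(a) gives $b+c\ge|\mathbf a|$, that is, $p+q\ge a_i$. Thus $p>0$. We shall use the scalar identity
$$Q_a(x,x')=x^2-x'^2-aK^2=aK(x+x'-K)\qquad\text{if }x'=x-aK .\tag{2.15}$$

*Case 1: $p<1$ and $q<1$.* Put
$$K_1=\frac2{1-p},\quad K_2=\frac2{1+q},\quad x_{i-1}=\frac{1+p}{1-p},\quad x_i=\frac{1-q}{1+q},\quad \mu=\frac{x_{i-1}}{x_i}>1 .$$
Then
$$x_{i-1}=1+pK_1=K_1-1,\qquad x_i=1-qK_2=K_2-1.$$
Define $x_{j-1}=x_j+a_jK_1$ for $j<i$, and $x_j=x_{j-1}-a_jK_2$ for $j>i$. It follows that $x_0=1+bK_1$ and $x_n=1-cK_2$.

For $j<i$, we have $x_{j-1}+x_j\ge x_{i-1}+1=K_1$. For $j>i$, we have $x_{j-1}+x_j\le1+x_i=K_2$. By (2.15), $m_j=d_j$ for $j<i$, and $m_j=\mu d_j$ for $j>i$.

Since $x_{i-1}^2-1=pK_1^2$ and $1-x_i^2=qK_2^2$, summing (2.15) gives
$$\sum_{j\ne i}m_j=\varphi(1),\qquad\text{where }\varphi(y)=Q_b(x_0,y)+\mu Q_c(y,x_n).$$
Moreover, $\frac12\varphi'(1)=(K_1-1)-\mu(K_2-1)=0$, so $\varphi(1)=\max\varphi$. Now (2.13) yields $m_i\le0$, and hence $Q_{a_i}(x_{i-1},x_i)\le0$. As $x_{i-1}>x_i>0$, this means that
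$$a_i\le\frac{x_{i-1}-x_i}{x_{i-1}+x_i}=\frac{p+q}{1+pq}.$$

*Case 2: $\max\{p,q\}\ge1$.* If $a_i\le1$, then (2.10) holds. So let $a_i>1$, and put $b'=a_1+\dots+a_i$. Since
$$\mathcal N(a_1,\dots,a_i)\subset\mathcal N(\mathbf a)\subset\mathcal N(b,c)\subset\mathcal N(b,1),$$
Step 3 applies to the list $(a_1,\dots,a_i)$ and the target $(b,1)$. Take
$$\mu=\frac{a_i+1}{a_i-1},\qquad x_i=1-a_i,\qquad x_{j-1}=x_j+2a_j\quad(j\le i).$$
Then $x_{j-1}+x_j\ge2$ for $j\le i$. By (2.15) with $K=2$, all $d_j$ are nonnegative, and
$$\sum_{j\le i}m_j=\psi(x_i),\qquad\text{where }\psi(y)=Q_{b'}(x_0,y)+\mu Q_1(y,x_i).$$
We have $\frac12\psi'(x_i)=2+(\mu-1)x_i=0$, so $x_i$ is the unique maximizer of $\psi$. Inequality (2.13) reads
$$\psi(x_i)\le\max_y\Big(\psi(y)-\Big(\frac1b-\frac1{b'}\Big)(x_0-y)^2\Big).$$
Since $x_0\ne x_i$, this forces $b\ge b'$, that is, $a_i\le p$. ∎

For example, let $\dim H=\infty$ and $0<a_1<a_2<1$. Theorem 2.3 gives the exact price of moving the lighter step to the end:
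$$\mathcal N(a_1,a_2)\subset\mathcal N(b,a_1)\iff b\ge a_2\,\frac{1-a_1^2}{1-a_1a_2}.$$
This threshold is strictly greater than $a_2$.

We return to the process (1.3).

**Corollary 2.4.** *Fix $\alpha,\beta>0$, $\kappa\in[0,1)$, $r\in(0,2\alpha)$, $s\in(0,2\beta)$ and $\delta\in(\kappa,1)$. Let $\mathcal G$ be the set of all mappings $G$ in (1.3) that come from operators with $\mathcal F\ne\emptyset$.*

(a) *Let $\dim H\ge4$. Every $G\in\mathcal G$ can be written as*
$$S'_\delta J^{W'}_s(I-sB')J^{M'}_r(I-rA'),$$
*with operators $A',B',M',W',S'$ of the same types and constants as $A,B,M,W,S$, if and only if $r/\alpha=s/\beta$.*

(b) *Let $\dim H=\infty$ and $0<\lambda<2\nu$. Every $G\in\mathcal G$ is a single forward-backward mapping $J^{M'}_\lambda(I-\lambda A')$, with $M'$ maximal monotone and $A'$ $\nu$-inverse strongly monotone, if and only if*
$$\frac\lambda{2\nu-\lambda}\ge\begin{cases}a_A+a_B+2,&\delta\ge(1+\kappa)/2,\\ a_A+a_B+2+a_S,&\delta<(1+\kappa)/2.\end{cases}$$

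*Proof.* First, the requirement $\mathcal F\ne\emptyset$ does not affect either inclusion. Given $G=T_5\cdots T_1$, put $o_0=0$ and $o_j=T_jo_{j-1}$. The mappings $x\mapsto T_j(x+o_{j-1})-o_j$ have the same weights as the $T_j$ and fix $0$. They therefore come from operators with $0\in\mathcal F$. Their composition is $G-G0$, and each class $\mathcal N(\mathbf b)$ is stable under adding constant vectors.

For (a), apply Corollary 2.2(a) to $\mathbf a=(a_B,1,a_A,1,a_S)$ and $\mathbf b=(a_A,1,a_B,1,a_S)$. The inclusion holds exactly when $a_A=a_B$.

For (b), apply Theorem 2.3 with $b=\lambda/(2\nu-\lambda)$ and $c=1$. Note that $a_S\le1$ exactly when $\delta\ge(1+\kappa)/2$. In that case, only $i=4,5$ give $q\ge0$, and for either index (2.10) says that $b\ge a_A+a_B+2$. If $a_S>1$, only $i=5$ is possible, and (2.10) says that $p\ge a_S$. ∎

Finally, we turn to three strict pseudocontractions, as in [1, Theorem 2.3].

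**Corollary 2.5.** *Let $\dim H\ge4$ and $0\le\kappa_j<\delta_j<1$ for $j=1,2,3$. Assume that the numbers $(1-\delta_j)/(\delta_j-\kappa_j)$ are distinct. For each of the six orders, form the class of compositions of the mappings $\delta_jI+(1-\delta_j)S_j$, where $S_j$ ranges over the $\kappa_j$-strict pseudocontractions. Then none of these six classes is contained in another.*

*Proof.* By (1.4), the classes correspond to six different lists with the same length and total. No such list is a merging of another, so Corollary 2.2(a) applies. ∎

**Remark 2.6.** Some assumption on the dimension is necessary. On $\mathbb R$, the class $\mathcal N(a)$ consists of the mappings whose difference quotients lie in $[\frac{1-a}{1+a},1]$. Together with Lemma 1.3, this gives $\mathcal N(p,q)=\mathcal N(p\oplus q)=\mathcal N(q,p)$ for $0<p,q<1$.

We do not know whether Theorem 2.1 holds in dimensions two and three. When the total weight increases, targets with three or more factors, and targets $(b,c)$ with $c>1$, are not classified here.
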